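# Query Fees and Bribery Resistance for Data Availability Committees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data availability committee (DAC) can be secured by slashing the nodes that ignore on-chain queries. Answering such queries is costly, so an adversary can use them as a threat. We determine, up to constant factors, how the query fee limits security. Our model has binding bribes, worst-case Nash equilibria, simultaneous responses, and symmetric contracts funded only by stakes and fees. Suppose that $k\le N/3$ of the $N$ nodes must respond within one slot, between a quarter and a third of the nodes are Byzantine, and the ratio of stake to response cost is fixed. If the contract pays no rewards, its bribery resistance at a given fee is bounded independently of $N$. With rewards and node utility $x^\nu$, resistance linear in $N$ is attainable exactly when the fee is $\Omega(k^\nu N^{1-\nu}+\log N)$ response costs. One explicit contract attains this for every $\nu\in(0,1]$. For fixed $\nu<1$ and a fixed timeout of $r$ slots, the threshold is $k(N/k)^{(1-\nu)^r}$.

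## 1 Introduction

A DAC keeps the data of a Layer 2 system off chain, and is useful only if its members release the data on request. Tas and Boneh [1] enforce this with a contract. Each of $N$ nodes stakes $p_s$ coins. A client who is ignored pays a fee $p_c$ to put its query on chain. Every node must then post a response, called a *clue*, at cost $p_w$. If fewer than $k$ clues arrive, the silent nodes lose their stakes.

With $f$ Byzantine nodes and the others risk-neutral, they show that bribes totalling $p_0$ make a given on-chain query fail with probability at most
$$\frac{p_0}{(N-f-k+1)(p_s-p_w)}.$$
They prove this optimal within a class of contracts that pay no rewards, and find that risk aversion makes bribery more expensive. They treat the fee as a spam deterrent and leave its choice open.

**Queries as a threat.** One query costs its sender $p_c$ and costs the committee $Np_w$. A node may therefore prefer a small chance of being slashed to a stream of queries. We ask how much security a given fee can support when the adversary may spend its budget on either bribes or queries.

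**Definition 1 (Informal).** The *price of failure* of a contract is the largest $\Pi$ such that an adversary with budget $P$ causes a failure with probability at most $P/\Pi$.

The price is always $O(Np_s)$. We find its optimal order for every fee. The table gives the fee at which it reaches $\Omega(Np_s)$ in the model of Section 2, for $k\le N/3$, $N/4\le f\le N/3$, and fixed $\nu$, $r$ and $p_s/p_w$.

| Contracts and nodes | Required fee $p_c/p_w$ |
|---|---|
| No rewards, one slot | $\Theta(N)$ |
| Rewards, one slot, risk-averse ($\nu<1$) | $\Theta(k^\nu N^{1-\nu})$ |
| Rewards, one slot, risk-neutral ($\nu=1$) | $\Theta(k+\log N)$ |
| Rewards, $r$ slots, risk-averse | $\Theta\big(k(N/k)^{(1-\nu)^r}\big)$ |

For replicated data ($k=1$) and risk-neutral nodes, forbidding rewards thus raises the required fee exponentially. Risk aversion now works in the adversary's favour.

**The contract.** Our contract lets a node protect itself by posting with a small probability $x$. If the others leave a query one clue short, the node loses its stake with probability $1-x$, and wins a bounty of order $N/k$ stakes with probability $x$. This gamble breaks even at $x\approx(k/N)^\nu$. The bounty is funded by a tax, against which the nodes need further protection. Halving the tax with each extra clue makes it negligible after logarithmically many steps.

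**Earlier work.** Paying slashed stake to responsive nodes was proposed for oracles in [4]. Mouallem et al. [3] show that it gives quadratic bribery resistance for a single alert, when bribes are paid for silence and bind nobody in advance. Their nodes are risk-neutral and their payoffs include no posting cost. Marsh and Ranchal-Pedrosa [5] optimize completion bounties for threshold tasks without deposits.

The closest work on response costs is that of Bahrani, Neuder and Weinberg [2]. They procure a proof from privately randomizing provers at a cost logarithmic in the harm of a failure, and our logarithmic term is the counterpart of theirs. Their non-Byzantine provers are risk-neutral, unbribed, and follow an equilibrium chosen by the designer. Our guarantee holds in every equilibrium, under bribes and repeated queries, and for risk-averse nodes.

We borrow from Csóka et al. [6] the method of controlling all equilibria through the utility each player can guarantee alone. The idea that threats make bribes cheaper appears in [7].

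**Evaluation.** Take the Ethereum parameters of [1], with risk-neutral nodes and $k=1$. Our contract reaches a price of 3.2 million ETH with a fee of 2.65 ETH. A one-slot contract without rewards needs a fee of at least 2,260 ETH.

## 2 Model

**Notation.** There are $f$ Byzantine nodes and $n=N-f\ge k$ rational nodes. We assume $0<p_w<p_s$ and $0<p_c\le Np_s$. Utilities, lemmas and proofs use units in which $p_s=1$.

**Environment.** Queries arrive one at a time, and one stake per node covers all of them. Each query is open for $r$ slots, where $r=1$ except in Section 4.3. In each slot the contract may publish a fresh random string from a finite set. The nodes that have not yet answered the query then decide simultaneously whether to post. Their decisions become public when the slot ends. The *transcript* records the queries, random strings and posts.

**Contracts.** A contract maps a transcript with $\ell$ queries to payments $F_1,\dots,F_N$. We require:

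- *Limited liability:* $F_i\ge -p_s$.
- *Solvency:* $\sum_iF_i\le \ell p_c$.
- *Inactivity:* $F_i=0$ if $\ell=0$.
- *Symmetry:* relabeling the nodes in the transcript relabels the payments. Relabeling may act on the random strings, but preserves their distribution.

Contracts may thus keep state, reimburse nodes and sample subcommittees. A contract has *no rewards* if always $F_i\le0$. The *Tas–Boneh contract* fines a silent node $p_s$ for a failed query and slightly more than $p_w$ for any other query, until its stake is exhausted.

**Payoffs.** If node $i$ posts $A_i$ clues in total, its payoff before bribes is $Y_i=F_i-p_wA_i$. It maximizes the expectation of $u(Y_i+\text{bribe})$, where
$$u(0)=0,\qquad u'(y)=\max\{1,2+y\}^{\nu-1},\qquad \nu\in(0,1].$$
Up to an affine change, this is the utility $x^\nu$ of [1]. Since a node may now pay for many clues, we start it at wealth $2p_s$ and continue the utility linearly below wealth $p_s$. The function $u$ is increasing, concave and 1-Lipschitz. With $\alpha=2^{\nu-1}$,
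$$u(y)\le\alpha y\ \text{ for all }y,\qquad u'(y)\ge\tfrac13\ \text{ for }y\le1.\tag{1}$$

**The Adversary and the Game.** A *$(p_0,L)$-adversary* commits to a strategy and offers nonnegative bribes totalling at most $p_0$. The rational nodes simultaneously accept or reject. The adversary then controls the Byzantine nodes and those that accepted. As in [1, Appendix A], acceptance is binding, and the adversary's randomized behaviour may depend on who accepted.

The new power is that the adversary also chooses, adaptively, how many queries reach the contract, from $0$ to $L$. Its *budget* is $p_0+Lp_c$, so it must be able to afford any threat it makes.

**Security.** A query *fails* if it receives fewer than $k$ clues. Let $q$ be the probability that some query fails.

**Definition 2.** The *price of failure* is the largest $\Pi$ such that $q\le(p_0+Lp_c)/\Pi$ for all $p_0$ and $L$, all $(p_0,L)$-adversaries, and all Nash equilibria.

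**Application.** Our attacks make the last query fail, so that query can belong to an honest client. When an attack calls for no on-chain query, the nodes serve this client over the network. Charging the client's fee to the adversary changes the budget by at most $p_c$.

## 3 The Halving Contract

Fix an integer $M$ with $k\le M<n$, and define the tax rates
$$s_j=\begin{cases}1&j<k,\\ 2^{k-1-j}&k\le j\le M,\\ 0&j>M.\end{cases}$$
All nodes have the same remaining stake $R$, initially $p_s$. When a query receives $j$ clues:

1. Every node pays a tax of $s_jR$ from its stake.
2. Each of the $j$ posters receives a bounty of $M/j$ times that tax. Bounties are never slashed.
3. The remaining tax revenue and the fee are burned.

A poster's bounty always covers its tax. The rule does not depend on $\nu$, $p_w$ or $p_c$.

## 4 Analysis

Section 4.1 reduces the game to what a single node can guarantee. Section 4.2 treats one-slot contracts, and Section 4.3 treats longer timeouts. The proofs are in the appendices.

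### 4.1 Contract Properties

Fix a contract and $L$. Consider the zero-sum game in which node $i$ maximizes $\mathbb E\,u(Y_i)$ against an opponent who controls all other nodes and the number of queries. This game is finite and has perfect recall. By the minimax theorem and Kuhn's theorem [9], it has a value, and both players have optimal behavioural strategies. We call an optimal strategy of the node *safe*, and fix one, $\mu_i$, for each node.

By symmetry, the value $v$ does not depend on $i$. The opponent may send no query, so $v=u(-g)$ for some $g\ge0$. A *plan* is a strategy that controls all nodes and sends at most $L$ queries. The first lemma is the standard characterization of binding agreements [8].

**Lemma 1.** (a) In every equilibrium, each rational node has expected utility at least $v$. (b) If a plan and a bribe $b\ge0$ give $\mathbb E\,u(Y_i+b)\ge v$ for every rational $i$, then some $(Nb,L)$-adversary has an equilibrium in which the plan is executed.

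Its two parts give a method for proving security and a method for building attacks.

**Lemma 2.** Suppose $v\ge-L\eta$. Suppose also that the rational nodes' payoffs $Y_i$ always sum to at most $0$, and to at most $-S<0$ when a query fails. Then $q\le(p_0+nL\eta/\alpha)/S$ in every equilibrium.

**Lemma 3.** Suppose a plan $H$ fails with probability at least $\phi$, and that for some $b,\rho\ge0$,
$$\frac1N\sum_i\mathbb E_H\,u(Y_i)\ \ge\ v-\rho\,(u(b)-v).$$
Then some $(Nb,L)$-adversary has an equilibrium with $q\ge\phi/(1+\rho)$.

### 4.2 Analysis of One-Slot Contracts

Let
$$h=\min\{N,\ \log_2(Np_s/p_w)\},\qquad \Lambda=k^\nu N^{1-\nu}+h.$$

**Theorem 1.** Let $k\le N/3$ and $N/4\le f\le N/3$. The optimal price of failure among one-slot contracts is
$$\Theta\!\left(Np_s\cdot\min\left\{1,\ \frac{p_c}{\Lambda p_w}\right\}\right),$$
and the halving contract with $M=\lfloor N/2\rfloor$ attains this order. Among one-slot contracts with no rewards, the same formula holds with $N$ in place of $\Lambda$. The constants depend only on $\nu$.

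Theorem 1 is assembled from Theorems 2–5. We begin with contracts that pay no rewards.

**Theorem 2.** For every one-slot contract with no rewards and every $L\ge1$, some $(0,L)$-adversary has an equilibrium with
$$q\ \ge\ \frac{Lp_w}{Lp_w+2^{1-\nu}(p_s-p_w)}.$$
Hence $\Pi\le2^{1-\nu}p_sp_c/p_w$. Conversely, under the Tas–Boneh contract, every equilibrium against a $(p_0,L)$-adversary has
$$q\le\frac{p_0+2^{1-\nu}nLp_w}{(n-k+1)p_s}.$$

This adversary pays no bribes. The nodes accept a risk of failure in exchange for receiving fewer queries.

**Remark 1.** Against the Tas–Boneh contract, a large flood needs no agreement at all. Suppose the nodes know that $L>p_s/p_w$ queries will arrive. A node that posts $A\ge1$ clues loses at least $\min\{Ap_w+p_s,\ Lp_w\}>p_s$, while never posting costs $p_s$. With silent Byzantine nodes, every query therefore fails in every equilibrium.

We next bound the failure probability of the halving contract. Put $J=k-1+\lceil\log_2(Np_s/p_w)\rceil$ and $x=\min\{1,x^*\}$, where
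$$x^*=\frac{2J}{M}\ \ \text{if }\nu=1,\qquad x^*=9\max\left\{\frac{2J}{M},\ \frac{2}{1-\nu}\Big(\frac{2k}{M}\Big)^{\nu}\right\}\ \ \text{if }\nu<1.$$

**Theorem 3.** Under the halving contract, every equilibrium against a $(p_0,L)$-adversary has
$$q\ \le\ \frac{p_0+2^{1-\nu}(nx+1)Lp_w}{(n-M)\,p_s}.$$

The last two theorems show that each term of $\Lambda$ is necessary.

**Theorem 4.** Let $W=(4N/k)^\nu p_s/(\nu p_w)$. For every one-slot contract and every $L\ge1$ with $Lp_c\le Np_s$, some $(Lp_c,L)$-adversary has an equilibrium with $q\ge L/(8L+6W)$.

The adversary runs the nodes' own safe strategies and drops posts at random on one query. A dropped post forfeits a bounty, but solvency keeps the average bounty at $O(N/k)$ stakes.

**Theorem 5.** Let $f\ge N/4$. For every one-slot contract, some $(p_c,1)$-adversary has an equilibrium with $q\ge hp_w/(49Np_s)$.

### 4.3 Longer Timeouts

With several slots, nodes can post rarely at first and more often if the query stalls. Let $\gamma=1-\nu>0$ and
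$$\Lambda_r=k(N/k)^{\gamma^r},\qquad \beta_t=(k/N)^{1-\gamma^{r-t}}\quad(0\le t\le r).$$
The *$r$-slot halving contract* taxes slot $t$ of a query only if fewer than $k$ clues arrived before that slot. If $j$ nodes have posted by the end of the slot, every node pays $s_j\min\{\beta_tp_s,R\}$. Each of those $j$ nodes receives $M/j$ times this tax. Since $\beta_r=1$, the case $r=1$ is the contract of Section 3.

**Theorem 6.** Fix $\nu<1$, $r$ and $p_w/p_s$, and let $k,f\le N/3$. The optimal price of failure among $r$-slot contracts is
$$\Theta\big(Np_s\min\{1,\ p_c/(\Lambda_rp_w)\}\big),$$
and the $r$-slot halving contract with $M=\lfloor N/2\rfloor$ attains this order. The constants depend on the three fixed parameters.

For $k=1$ and $\nu=1/2$, the required fee is of order $N^{1/2},N^{1/4},N^{1/8},\dots$ as slots are added. No fixed timeout makes it independent of $N$.

## 5 Evaluation

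We use the values $N=300{,}000$, $f=N/3$, $p_s=32$ ETH and $p_w=0.0226$ ETH from [1], with risk-neutral nodes and one slot.

For $k\approx N/3$, the analysis in [1] puts the bribe for failure probability $10^{-3}$ at about 3,198 ETH. Suppose $p_c=p_w$. By Theorem 2, our stronger adversary exceeds that probability with a budget of two queries, or 0.0452 ETH. By Remark 1, it forces failure with 1,416 queries, or about 32 ETH. When $k$ is this large, Theorem 1 shows that every contract needs a fee of order $Np_w$ for a price of order $Np_s$.

For $k=1$, take $M=10^5$. Then $J=29$ and $nx+1=117$, and Theorems 2 and 3 give the following prices of failure.

| Fee | Any contract with no rewards | Halving contract |
|---|---|---|
| $p_w=0.0226$ ETH | at most 32 ETH | at least 27,350 ETH |
| $117p_w\approx2.64$ ETH | at most 3,744 ETH | at least 3,200,000 ETH |

## 6 Discussion and Future Work

**What the contract gives up.** Besides paying rewards, the halving contract departs from two other aims of [1]. It can take half the stake when a query barely succeeds. Its failure bound for one query without bribes is also not cryptographically negligible, at about $8\cdot10^{-7}$ in the example above.

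**Hidden decisions.** Theorem 3 requires that the adversary cannot see whether an independent node posts before the slot ends. Ways to enforce this are discussed in [2,3].

**Tightness.** We have not optimized the constants, which are large for $\nu<1$. The attacks in Theorems 5 and 6 use a single query. They settle the order of $\Pi$, but we do not determine the optimal failure probability at every budget. The dependence of Theorem 6 on $r$ and $p_s/p_w$ as these grow is also open.

## A Proofs of Lemmas 1–3 and Theorem 2

*Proof of Lemma 1.* (a) A node can reject the offer and play $\mu_i$.

(b) Offer $b$ to each rational node. If all accept, execute the plan. If only node $i$ rejects, play the opponent's optimal strategy against it. Rejecting alone yields at most $v$, so universal acceptance is an equilibrium. ∎

*Proof of Lemma 2.* Sum Lemma 1(a) over the rational nodes and apply $u(y)\le\alpha y$. This gives $-nL\eta\le\alpha(p_0-qS)$. ∎

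*Proof of Lemma 3.* With probability $1/(1+\rho)$, run $H$ under a uniformly random relabeling of the nodes. Otherwise send no query. Write $\sigma=u(b)-v$. By symmetry and monotonicity of $u$, each node's expected utility with the bribe $b$ is at least
$$\frac{v-\rho\sigma}{1+\rho}+\frac{\rho(v+\sigma)}{1+\rho}=v.$$
Lemma 1(b) applies. ∎

Two plans recur below. The *flood plan* $H_0$ sends $L$ queries and has every node play $\mu_i$. We write $a_i=\mathbb E_{H_0}A_i$ and $a=\sum_ia_i$.

The *silent plan* sends one query and has nobody post. It always fails, and gives $u(Y_i)\ge-1\ge v-1$. With the bribe $b=1$ it satisfies Lemma 1(b), so every contract has
$$\Pi\le N+p_c\le2N.\tag{2}$$

*Proof of Theorem 2.* Since $F_i\le0$, the flood plan gives $v\le\alpha\,\mathbb E_{H_0}Y_i\le-\alpha p_wa_i$.

Let $H$ pick $V$ uniformly from $\{1,\dots,L\}$, follow $H_0$ for $V-1$ queries, have nobody post on query $V$, and stop. Let $H^i$ be the same, except that node $i$ also follows $\mu_i$ on query $V$. Then $\mathbb E_{H^i}u(Y_i)\ge v$.

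Run the two plans with the same coins. They differ only if $i$ posts on query $V$, which has probability $a_i/L$. In that case its payoff under $H^i$ exceeds that under $H$ by at most $1-p_w$. Hence
$$\mathbb E_Hu(Y_i)\ \ge\ v-\frac{(1-p_w)a_i}{L}\ \ge\ v-\frac{1-p_w}{\alpha Lp_w}\,(-v).$$
Lemma 3 with $b=0$ and $\phi=1$ gives the stated probability. For $L=1$ it is at least $\alpha p_w$, so $\Pi\le p_c/(\alpha p_w)$.

Under the Tas–Boneh contract, always posting shows $v\ge-Lp_w$. A failure costs at least $n-k+1$ rational nodes their whole stake. Lemma 2 gives the last claim. ∎

## B Proof of Theorem 3

Let $\psi(z)=\min\{z,z^\nu\}$ for $z\ge0$. Fix a node, and let $z_e$ and $\tau_e$ be its bounty and tax in slot $e$ of the execution. Write $Z$ and $T\le1$ for their totals.

For $\nu<1$, put $\kappa=1/9$ and call a slot *early* if the node's bounties before it total less than $2$. For $\nu=1$, put $\kappa=1$ and call every slot early.

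**Lemma 4.** $u(Z-T)\ge\sum_{e\text{ early}}\big(\kappa\psi(z_e)-\tau_e\big)$.

*Proof.* For $\nu=1$ this is an equality, so let $\nu<1$. If $Z<2$, all slots are early and $u(Z-T)\ge u(Z)-T\ge Z/4-T$, which suffices.

Otherwise let $Z'\ge2$ be the total bounty in early slots. Separating the last early slot from the others gives
$$\sum_{e\text{ early}}\psi(z_e)\le2+(Z')^\nu\le3(Z')^\nu.$$
By monotonicity and concavity,
$$u(Z-T)\ge u(Z'-1)\ge(Z'-1)(Z'+1)^{\nu-1}\ge(Z')^\nu/3.\qquad∎$$

**Lemma 5.** Let $J\le M$, $0\le\beta\le1$ and $y\ge2J/M$. If $\nu<1$, assume also that $y\ge\frac{2}{1-\nu}\beta^{1-\nu}(2k/M)^\nu$. Then for $0\le j<J$,
$$y\,\psi\big(\beta s_{j+1}M/(j+1)\big)\ge\beta s_j.$$

*Proof.* Since $j+1\le M$, we have $s_{j+1}\ge s_j/2$. Put $z=\beta s_jM/(2(j+1))$. It suffices to show $yz\ge\beta s_j$ and $yz^\nu\ge\beta s_j$. The first follows from $j+1\le J$.

For the second, let $\nu<1$ and $d=\max\{0,j+1-k\}$. Then $s_j=2^{-d}$ and $(j+1)^\nu\le k^\nu(1+d)$. Also $(1+d)2^{-d(1-\nu)}\le2/(1-\nu)$. Therefore $(\beta s_j)^{1-\nu}(2(j+1)/M)^\nu\le y$, as required. ∎

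*Proof of Theorem 3.* We first show $v\ge-L(x+1/N)p_w$. If $x=1$, always posting gives $Y_i\ge-Lp_w$.

Otherwise $J<M$. Let the node post on each query independently with probability $x$. Consider an early slot, and condition on the past and on the number $j$ of other posters. The node's coin is independent of both. As $s_j$ is nonincreasing,
$$\mathbb E[\kappa\psi(z_e)-\tau_e]\ \ge\ \kappa x\,\psi\big(Rs_{j+1}M/(j+1)\big)-Rs_j.$$
For $j<J$ this is nonnegative, by Lemma 5 with $\beta=R$ and $y=\kappa x$. For $j\ge J$ it is at least $-s_j\ge-p_w/N$. Since $u(Y_i)\ge u(Z-T)-p_wA_i$ and $\mathbb EA_i\le Lx$, Lemma 4 gives the bound on $v$.

The rational nodes pay $nT$ in taxes, and all bounties together total at most $MT$. Their payoffs therefore sum to at most $-(n-M)T$. A failure forces $T=1$. Apply Lemma 2 with $S=n-M$ and $\eta=(x+1/N)p_w$. ∎

## C Proofs of Theorems 4, 5 and 1

A *thinned plan* with parameters $\theta_1,\dots,\theta_r\in(0,1]$ picks $V$ uniformly from $\{1,\dots,L\}$ and follows $H_0$ for $V-1$ queries. In slot $t$ of query $V$, each $\mu_i$ reads the actual transcript and may propose a post. Each proposal is carried out independently with probability $\theta_t$. The plan stops after query $V$.

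Let $B_{i,t}$ indicate that node $i$ posts in slot $t$ of query $V$. Put $G_i=u(Y_i)-u(-1-p_wA_i)$, which is nonnegative by limited liability.

**Lemma 6.** Every thinned plan $H$ satisfies
$$\mathbb E_Hu(Y_i)\ \ge\ v-\sum_{t:\,\theta_t<1}\theta_t^{-1}\,\mathbb E_H[B_{i,t}G_i].$$

*Proof.* Let $H^i$ be the same plan, except that the proposals of node $i$ are always carried out. Then $\mathbb E_{H^i}u(Y_i)\ge v$. Run both plans with the same coins. The coins that thin node $i$ are independent of the execution of $H^i$.

If $i$ does not post on query $V$ under $H^i$, the executions coincide. Suppose it posts in slot $t$. With probability $\theta_t$, the post is kept in $H$ and the executions again coincide. Otherwise, node $i$ still posts no more clues in total under $H$ than under $H^i$. By limited liability, it then loses at most the value of $G_i$ under $H^i$.

Let $c_t=\mathbb E_{H^i}[B_{i,t}G_i]$. We have shown that $\mathbb E_Hu(Y_i)\ge v-\sum_t(1-\theta_t)c_t$. The coinciding executions also give $\mathbb E_H[B_{i,t}G_i]\ge\theta_tc_t$. The lemma follows. ∎

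In the next two proofs, $r=1$ and $b=Lp_c/N\le1$. Under $H_0$, Jensen's inequality gives $\mathbb EY_i\ge-g$, and solvency gives $\sum_i\mathbb EY_i\le Lp_c-p_wa$. Together with (1), these yield
$$p_wa\ \le\ N(g+b)\ \le\ 3N(u(b)-v).\tag{3}$$

*Proof of Theorem 4.* Use the thinned plan $H$ with $\theta=\min\{1,kL/(2a)\}$, taking $\theta=1$ if $a=0$. Query $V$ receives $\theta a/L\le k/2$ clues in expectation, so it fails with probability at least $1/2$. If $\theta=1$, Lemmas 6 and 3 give $q\ge1/2$.

Suppose $\theta<1$, and write $B_i=B_{i,1}$. The definition of $u$ gives
$$G_i\le u(F_i)-u(-1)+p_wA_i\le(F_i+1)^\nu/\nu+p_wA_i.$$
We have $\mathbb E_H\sum_iB_i=k/2$, and solvency gives $\sum_i(F_i+1)\le2N$. By Hölder's inequality,
$$\mathbb E_H\sum_iB_i(F_i+1)^\nu\le(k/2)^{1-\nu}(2N)^\nu=\frac{\theta a}{L}\,(4N/k)^\nu.$$
Since there is only one slot, $\mathbb E_H[B_iA_i]=\theta\,\mathbb E_{H^i}[B_iA_i]\le\theta a_i$. Lemma 6 now gives
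$$\sum_i\mathbb E_Hu(Y_i)\ge Nv-p_wa\,(1+W/L).$$
By (3), Lemma 3 applies with $\rho=3(1+W/L)$ and $\phi=1/2$. It gives $q\ge L/(8L+6W)$. ∎

*Proof of Theorem 5.* Let $L=1$. If $a>h/16$, then (3) gives $u(b)-v\ge hp_w/(48N)$. Apply Lemma 3 to the silent plan with $\rho=48N/(hp_w)$. Since $hp_w\le N$, we get $q\ge hp_w/(49N)$.

If $a\le h/16$, relabel $H_0$ uniformly at random and drop the posts of the Byzantine nodes. Every rational node still plays a safe strategy, so Lemma 1(b) applies without bribes.

With probability at least $1/2$, at most $h/8\le N/8$ nodes propose to post. Given its size, the set of these nodes is uniform. Since $f\ge N/4$, it is entirely Byzantine with probability at least $8^{-h/8}$. Using $2^{5h/8}\ge h$ and $2^{-h}\ge p_w/N$,
$$q\ge\tfrac12\,2^{-3h/8}\ge\tfrac12\,h2^{-h}\ge\frac{hp_w}{2N}.\qquad∎$$

*Proof of Theorem 1.* A bound of the form $q\le(p_0+\lambda Lp_w)/S$ implies $\Pi\ge S\min\{1,p_c/(\lambda p_w)\}$. For $M=\lfloor N/2\rfloor$ we have $M\ge N/3\ge k$, $n-M\ge N/6$ and $nx+1=O(\Lambda)$. Theorem 3 therefore gives the lower bound on the price.

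For any one-slot contract, Theorem 4 with $L=1$ gives $\Pi\le28Wp_c$, since $W\ge1$. Theorem 5 gives $\Pi\le98Np_c/(hp_w)$. Together with (2), these give the upper bound.

The claim for contracts with no rewards follows from Theorem 2, (2) and $n-k+1\ge N/3$. ∎

## D Proof of Theorem 6

Constants in this appendix depend on $\nu$, $r$ and $p_w$.

**The contract.** We have
$$\beta_{t-1}=\beta_t^{\gamma}(k/N)^\nu,\qquad \beta_{t-1}\ge\beta_0=\Lambda_r/N,\qquad J=O(k+\log N)=O(\Lambda_r).$$
Hence, for some constant $C\ge1$ and every $t\in\{1,\dots,r\}$, the number $y=C\beta_{t-1}/9$ meets both lower bounds in Lemma 5 for all $\beta\le\beta_t$. Put $K_{r+1}=0$, $K_t=C(1+K_{t+1})$ and $x_t=K_t\beta_{t-1}$. We claim that $v\ge-O(L\Lambda_r/N)$.

If some $x_t>1$, then $k=\Omega(N)$, because $\beta_{t-1}\le(k/N)^\nu$. Posting in the first slot of every query gives $Y_i\ge-Lp_w$, which proves the claim in this case.

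Otherwise $J\le M$. Let the node post in slot $t$ with probability $x_t$, provided that the slot is early and taxed, $R>0$, and the node has not yet answered the query. In all other cases it does not post.

In an early taxed slot $t$ with $R>0$, the node is among the posters with probability at least $x_t$. Condition on the past and on the number $j$ of other nodes that have posted by the end of the slot. For $j<J$ use Lemma 5 with $\beta=\min\{\beta_t,R\}$, and for $j\ge J$ use $s_j\le1/N$. In both cases,
$$\mathbb E\big[\psi(z_e)/9-(1+K_{t+1})\tau_e\big]\ \ge\ -K_1/N.$$
In other early slots, the tax and bounty are zero.

The node can post in slot $t+1$ only if slot $t$ was early, ended with fewer than $k$ clues, and left $R>0$. The tax in slot $t$ was then exactly $\beta_t$. So the expected posting cost in slot $t+1$ is at most $K_{t+1}$ times that tax. The last inequality thus covers all posting costs after the first slot, and Lemma 4 gives
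$$v\ge-L(x_1+rK_1/N)=-O(L\Lambda_r/N).$$
As before, the rational payoffs sum to at most $-(n-M)T$, and a failure forces $T=1$. Lemma 2 gives the lower bound on the price.

**The attack.** Fix any $r$-slot contract, and let $L=1$ and $b=p_c/N$. By (2), it suffices to obtain $q=\Omega(\Lambda_r/N)$ with a $(p_c,1)$-adversary.

Put $k'=k/(2r)$ and define thinned plans $H_1,\dots,H_r$ inductively. Let $\lambda_t$ be the expected number of posts in slot $t$ under $H_{t-1}$. Let $\theta_t=\min\{1,k'/\lambda_t\}$, with $\theta_t=1$ if $\lambda_t=0$. The plan $H_t$ has parameters $(\theta_1,\dots,\theta_t,1,\dots,1)$. Under $H_r$, at most $k/2$ clues arrive in expectation, so the query fails with probability at least $1/2$.

Define
$$D=\alpha p_c-Nv,\qquad D_t=\alpha p_c-\sum_i\mathbb E_{H_t}u(Y_i),\qquad \chi(y)=\alpha y-u(y)\ge0.$$
Then $D_0\le D$, and (1) gives $N(u(b)-v)\ge D/3$. Solvency gives
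$$\mathbb E_{H_t}\sum_i\chi(Y_i)+\alpha p_w\,\mathbb E_{H_t}\sum_iA_i\ \le\ D_t.\tag{4}$$
In particular, $D_t\ge0$ and $\lambda_{t+1}\le D_t/(\alpha p_w)$.

Because $\nu<1$, we have $u(y)=O(y^\nu)$ and $\chi(y)=\Omega(y)$ as $y\to\infty$. Since $A_i\le1$, it follows that $G_i\le u(Y_i)+2=O\big((1+\chi(Y_i))^\nu\big)$.

If $t'\le t$ and $\theta_{t'}<1$, then $\mathbb E_{H_t}\sum_iB_{i,t'}=k'=\theta_{t'}\lambda_{t'}$. Jensen's inequality and (4) give
$$\theta_{t'}^{-1}\,\mathbb E_{H_t}\sum_iB_{i,t'}G_i=O\big(\lambda_{t'}(1+D_t/k')^\nu\big).$$
Summing Lemma 6 over the nodes therefore yields
$$D_t\ \le\ D+O\Big((1+D_t/k)^\nu\max_{t'<t}D_{t'}\Big).$$
Let $d_t=1+\max\{D,D_0,\dots,D_t\}/k$. Then $d_t=O(d_t^\nu d_{t-1})$, so $d_t=O(d_{t-1}^{1/\gamma})$. Iterating gives
$$D_r=O\big(k\,(1+D/k)^{1/\gamma^r}\big).\tag{5}$$

There are three cases.

- If $D\le\alpha p_wk/2$, then (4) shows that $H_0$ itself fails with probability at least $1/2$. Lemma 1(b) implements it.
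- If $D\ge\Lambda_r$, apply Lemma 3 to the silent plan with $\rho=3N/\Lambda_r$. This gives $q\ge\Lambda_r/(4N)$.
- Otherwise $\Omega(1)\le D/k\le(N/k)^{\gamma^r}$. Since $\sum_i\mathbb E_{H_r}u(Y_i)\ge Nv-D_r$, Lemma 3 applies to $H_r$ with $\rho=3D_r/D$ and $\phi=1/2$. By (5), $\rho=O\big((D/k)^{1/\gamma^r-1}\big)=O(N/\Lambda_r)$.

In every case $q=\Omega(\Lambda_r/N)$. ∎
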